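# Optimal Rates for the Estimation of the Windmill Power Coefficient under Unmeasured Turbulence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The torque gain that extracts maximum power from a wind turbine is determined by its power coefficient. Bobtsov, Ortega, Aranovskiy and Cisneros estimate this coefficient without probing signals when the wind is known, and is either constant or has a known derivative. We determine what is possible when the wind is turbulent and not measured. We keep their one-mass model and observe the rotor speed on a fixed interval, in white noise of level $\sigma\to0$. The logarithm of the wind is stationary Gaussian, with a von Kármán-type spectrum of known exponent $H\in[1/4,3/2)$. We assume compact prior bounds and consider records along which the aerodynamic torque is increasing in the wind speed. With a constant torque gain, including off-grid operation, we estimate the optimal gain, and the power coefficient up to an unavoidable rescaling, at the rate $\sigma^{1/(2H+3)}$. For $H\le1$ no estimator and no bounded causal variation of the gain improves this rate, which is $\sigma^{3/11}$ for the Kolmogorov exponent. For $H>1$ it remains optimal among rate-limited gains. High-frequency harmonic injection then achieves the faster rate $\sigma^{(2H-1)/(2H+3)}$, which is optimal among bounded gains.

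## 1. Introduction

Below rated wind speed, the task of a turbine controller is maximum power point tracking (MPPT). The usual means is the generator torque $T_e=K_\star\omega^2$, where $\omega$ is the rotor speed and $K_\star$ is computed from the top of the power coefficient curve $C_p$. This curve is poorly known and changes as the blades age, so $K_\star$ has to be learned from data.

There are two main ways to do this. The first perturbs the turbine, as in extremum seeking [2, 3] and related calibration schemes [4]. The second, proposed by Bobtsov, Ortega, Aranovskiy and Cisneros [1], identifies a three-parameter model of $C_p$ from a natural transient. It requires a known wind that is either constant, with the turbine off-grid, or has a known derivative, with a prescribed torque.

Knowledge of the wind is regarded in [1] as mild, because wind speed estimators are available. However, torque-balance estimators [5, 6] invert the very curve that is to be identified, and an error in the curve can be absorbed by an error in the wind [7]. We therefore ask how far the non-invasive approach can go when the wind is neither known nor constant. We compare two classes of loads.

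**L1** The gain $T_e/\omega^2$ is bounded and rate limited. This covers off-grid operation, the standard torque law and slow adaptation.

**L2** The gain is bounded, but may vary arbitrarily fast, in open loop or by feedback.

**Estimation Problem.** A turbine is driven by an unmeasured wind whose logarithm is a stationary Gaussian process of smoothness $H$. Its speed is recorded on a fixed interval in white noise of level $\sigma$. For each class of loads, find the best rate at which $K_\star$ can be estimated as $\sigma\to0$.

We solve this problem for $1/4\le H<3/2$ under the assumptions of Section 3. These include compact prior bounds and knowledge of $H$ and $\sigma$. Errors are counted on records along which the aerodynamic torque is increasing in the wind speed, which excludes stall. The optimal rates are as follows.

| Wind | Class L1 | Class L2 |
|---|---|---|
| $1/4\le H\le1$ | $\sigma^{1/(2H+3)}$ | $\sigma^{1/(2H+3)}$ |
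| $1<H<3/2$ | $\sigma^{1/(2H+3)}$ | $\sigma^{(2H-1)/(2H+3)}$ |

The L1 rate is attained with any admissible constant gain. Hence neither an anemometer nor a probing signal is needed, and probing improves the rate exactly when the wind is mean-square differentiable.

The proof has three steps. For the lower bound, we run a smoothed high-gain wind speed estimator on a *wrong* power coefficient. Its output is a wind that is statistically close to the true one and explains the record equally well, whatever the controller does. Next, we construct regression equations from the observation that the local roughness of the rotor acceleration measures the slope of the torque curve. Finally, we prove that this slope determines $K_\star$, even when the turbulence intensity is unknown.

The closest statistical results concern hidden fractional processes. Estimation from noise-corrected wavelet energies is developed by Gloter and Hoffmann [8, 9] and extended to rough processes in [10]. The exponent $1/(2H+3)$ appears in Sabel and Schmidt-Hieber [11], for the scale of an integrated fractional Brownian motion with $H<1/4$ in noise. None of these models has a control input. The threshold $1/4$ for weighted quadratic variations is known from [12]. Coupling by feedback followed by Girsanov's theorem is borrowed from ergodic theory [13]. Our contributions are the lower bound over all causal loads, the threshold for the usefulness of probing, and the matching estimators for the nonlinear turbine.

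Sections 2 and 3 give the model and the problem, and Section 4 collects preliminary lemmata. The lower bound is proved in Section 5. Sections 6 and 7 derive the regression equations and their injectivity. The main result is in Section 8, and Section 9 concludes.

**Notation.** We write $\mathfrak p=d/dt$ and $\Delta_rf(t)=f(t+r)-f(t)$. The Fourier transform is $\mathcal F$, and $\|\cdot\|_p$ is the $L^p$ norm in time. Constants $C$ may depend on the fixed data and on the localization levels $m,R$ introduced below. They do not depend on $\sigma$ or on the unknown parameter.

## 2. Power Coefficient of the Windmill

As in [1], at zero pitch the rotor draws the power $\kappa v^3C_p(z)$ from a wind of speed $v$, where
$$
z=\frac v\omega,\qquad C_p(z)=c_1(z-c_2)e^{-c_3z},\qquad c_1,c_2,c_3>0.
$$
The constant $\kappa$ and the inertia $J$ are known. The maximum is at $z_\star=c_2+1/c_3$.

Put $u=\ln z$ and $G_c(u)=(\kappa/J)z^3C_p(z)$. Then $G_c(u)=g_\theta(u+\ln c_3)$, where
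$$
g_\theta(u)=\theta_1e^{3u}(e^u-\theta_2)\exp(-e^u),\qquad \theta=\Big(\frac{\kappa c_1}{Jc_3^4},\;c_2c_3\Big). \tag{1}
$$
This $\theta$ differs from the vector of the same name in [1]. It determines the optimal gain:
$$
K_\star=\kappa z_\star^3C_p(z_\star)=J\theta_1(1+\theta_2)^3e^{-1-\theta_2}. \tag{2}
$$

With $w=e^u$ we have
$$
g_\theta'(u)=-\theta_1w^3e^{-w}\,[w^2-(4+\theta_2)w+3\theta_2].
$$
The bracket is positive at $w=0$ and negative at $w=\theta_2$ and $w=\theta_2+1$. Thus $G_c'>0$ exactly on a bounded open interval $\mathcal U_c$, the *normal range*. It contains the off-grid equilibrium $\ln c_2$ and the optimum $\ln z_\star$. At its left endpoint $G_c$ attains its negative minimum. At its right endpoint, the stall point, $G_c$ attains its maximum.

Using the inverse of the increasing branch, define the *slope function*
$$
D_\theta(Y)=g_\theta'\big(g_\theta^{-1}(Y)\big)\quad\text{for }Y\in\mathcal Y_\theta:=G_c(\mathcal U_c),
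$$
and put $D_\theta(Y)=0$ otherwise. It is jointly continuous in $(\theta,Y)$, and smooth where $Y\in\mathcal Y_\theta$.

## 3. Dynamics of the System and Problem Formulation

We take the length of the record as the unit of time. With $k=T_e/(J\omega^2)$, the one-mass model reads
$$
\dot\omega=\omega^2(Y-k),\qquad Y=G_c(u),\qquad u=\ln v-\ln\omega,\qquad\omega(0)=\omega_0>0. \tag{3}
$$
Equivalently, $x=1/\omega$ satisfies $\dot x=k-Y$.

### 3.1. Parameter estimation task

**Assumption A1** [Wind] Let $\bar v,s,\ell>0$ and $1/4\le H<3/2$. The wind is $v=\bar ve^X$, where
$$
X(t)=s\int_{-\infty}^t\mathfrak f_{H+1/2}(t-r)\,dW(r).
$$
Here $W$ is a two-sided Brownian motion, and $\mathfrak f_a(t)=t^{a-1}e^{-\ell t}\mathbf 1_{t>0}/\Gamma(a)$ is the impulse response of $(\mathfrak p+\ell)^{-a}$. Thus $X$ is a continuous stationary Gaussian process with spectral density
$$
S(\nu)=\frac{s^2}{2\pi}(\ell^2+\nu^2)^{-H-1/2}.
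$$

**Assumption A2** [Rotor speed measurement] The data are
$$
y(t)=\int_0^t\omega(r)\,dr+\sigma B(t),\qquad0\le t\le1,
$$
where $B$ is a Brownian motion independent of $W$ and $0<\sigma\le1$.

**Assumption A3** [Load] Fix $\bar k,L>0$. A load of class **L2** is a measurable function $k=k(t,\omega(t);y)\in[0,\bar k]$ that is causal in $y$ and $L$-Lipschitz in $\omega(t)$. For each $c$ and all continuous paths $(X,B)$, the closed loop is required to have a unique solution, depending measurably and causally on these paths. The load is of class **L1** if it is also $L$-Lipschitz in $t$. The load may depend on $\sigma$.

**Assumption A4** [Prior knowledge] The values of $H$ and $\sigma$ are known, as are positive lower and upper bounds on $s$. The vector $c$ lies in a known compact set $\mathcal C\subset(0,\infty)^3$. Some interior point $c^0$ of $\mathcal C$ satisfies $\ln(\bar v/\omega_0)\in\mathcal U_{c^0}$ and $\bar k<\max G_{c^0}$.

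For $m>0$, let $\mathcal U_c^m$ consist of the points of $\mathcal U_c$ at distance at least $m$ from its endpoints. Let $\mathcal N_m$ be the event that $u(t)\in\mathcal U_c^m$ for all $t\in[0,1]$. For an estimator $\hat\psi(y)$ of a quantity $\psi(c)$, put
$$
\mathcal R_\sigma(m,\varepsilon)=\sup_{c\in\mathcal C}\mathbb P_c\big(\mathcal N_m,\ |\hat\psi-\psi(c)|>\varepsilon\big).
$$
A rate $r_\sigma$ is *optimal* for a class of loads if it has the following two properties.

**P1** Some loads in the class and some estimators satisfy, for every $m>0$,
$$
\lim_{M\to\infty}\limsup_{\sigma\to0}\mathcal R_\sigma(m,Mr_\sigma)=0.
$$

**P2** There are $m,\varepsilon_0,p>0$ such that $\mathcal R_\sigma(m,\varepsilon_0r_\sigma)\ge p$ for all small $\sigma$, all loads in the class and all estimators.

### 3.2. Discussion on the assumptions

**D1** The values $H=1/3$ and $H=1/2$ give the longitudinal von Kármán and Dryden spectra. We apply them to $\ln v$ so that the wind stays positive. The value $H=4/3$ adds a first-order lag to the von Kármán model, as a simple representation of averaging over the rotor.

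**D2** For $b>0$, replacing $(c_1,c_2,c_3,\bar v)$ by $(b^{-4}c_1,bc_2,c_3/b,b\bar v)$ leaves $\omega$ unchanged. When $\bar v$ is unknown, $\theta$ is therefore all that can be learned about $c$. By (2), this suffices for MPPT.

**D3** The well-posedness in A3 holds for open-loop gains and for controllers that read $y$ with any positive delay. The last sentence of A4 serves only to give $\mathcal N_m$ positive probability in the lower bound.

**D4** With a known constant wind and a nonconstant off-grid transient, as in [1], A2 is a regular finite-dimensional signal-in-noise model, whose rate is $\sigma$ [14]. The slower rates below hold for every fixed $s>0$, however small.

## 4. Preliminary Lemmata

Throughout the paper,
$$
N=\lceil\sigma^{-2/(2H+3)}\rceil,\qquad\bar\sigma=\sigma N^{H+3/2}\in[1,C],\qquad\mathcal W_R=\Big\{\max_{[0,1]}|X|\le R\Big\}.
$$
Fix a smooth signed function $\rho$ supported in $[0,1]$, with $\int\rho=1$ and $\int r\rho(r)\,dr=0$. Put $\rho_N(t)=N\rho(Nt)$. Convolution with $\rho_N$ is causal, and
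$$
|1-\mathcal F\rho(\nu)|\le C\min\{1,\nu^2\},\qquad|\mathcal F\rho(\nu)|\le C\min\{1,|\nu|^{-3}\}. \tag{4}
$$

### 4.1. A priori bounds

**Lemma 1.** The following hold uniformly over the class L2.

(i) If $|X|\le R$ on $[0,\tau]\subset[0,1]$, then $C^{-1}\le x\le C$ and $|\dot x|\le C$ there.

(ii) There are $m_0,p_0>0$ with $\mathbb P_{c^0}(\mathcal N_{m_0})\ge p_0$.

*Proof.* We have $|\dot x|\le\bar k+\sup|G_c|$, and $\dot x\ge0$ whenever $vx\le c_2$. This gives (i).

For (ii), choose $u_-<\ln(\bar v/\omega_0)<u_+$ in $\mathcal U_{c^0}$ with $G_{c^0}(u_-)<0$ and $G_{c^0}(u_+)>\bar k$. Take $m_0$ so small that the points within $2m_0$ of $u_\pm$ lie in $\mathcal U_{c^0}$ and satisfy the same inequalities. On $\mathcal W_{m_0}$, the sign of $\dot x$ prevents $\ln(\bar vx)=u-X$ from leaving $[u_-,u_+]$. Hence $\mathcal W_{m_0}\subset\mathcal N_{m_0}$. Finally, a centered Gaussian measure on $C[0,1]$ gives positive mass to every ball around zero. ∎

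The value $p_0=\mathbb P(\mathcal W_{m_0})$ tends to one as $s\to0$.

### 4.2. Increments of the wind

Let $\alpha=\min\{H,H/2+1/4\}$. Considering $H\le1/2$ and $H\ge1/2$ separately gives
$$
\tfrac14\le\alpha<1,\qquad2\alpha\ge H,\qquad\min\{3\alpha,1+\alpha\}\ge H+\tfrac12. \tag{5}
$$

**Lemma 2.** If $0<b\le H$ and $n>2b$, then
$$
\int\min\{1,|r\nu|\}^nS(\nu)\,d\nu\le Cr^{2b},\qquad r>0. \tag{6}
$$
For every finite $p\ge1$, we have $\mathbb E|\Delta_rX(t)|^p\le C_pr^{\alpha p}$ and $\mathbb E|\Delta_r^2X(t)|^p\le C_pr^{Hp}$.

*Proof.* Use $S(\nu)\le C|\nu|^{-2b-1}$ and rescale. The choices $(n,b)=(2,\alpha)$ and $(4,H)$ bound the variances of the two Gaussian increments. ∎

For $H>1$, Kolmogorov's continuity criterion shows that $X$ has $C^1$ paths. Its derivative has spectral density $\nu^2S(\nu)$.

### 4.3. A high-gain loop with smoothed feedback

**Lemma 3.** Given $0<a_-\le a_+$ and $b_+>0$, there are $\gamma,N_0,C>0$ with the following property. Let $N\ge N_0$, and let $e$ be Lipschitz on $(-\infty,\tau]$ and zero for $t\le0$. Suppose that, almost everywhere on $[0,\tau]$,
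$$
\dot e=a(t)\,[d-\gamma N\rho_N*e]+b(t)e,\qquad a_-\le a\le a_+,\quad|b|\le b_+. \tag{7}
$$
Then $N\|e\|_p\le C\|d\|_p$ for $p=2,\infty$, with the norms taken on $[0,\tau]$.

*Proof.* Write $\dot e=-a\gamma Ne+w$, where $w=ad+be+a\gamma N(e-\rho_N*e)$. Variation of constants and Young's inequality give
$$
\|e\|_p\le\frac{\|w\|_p}{a_-\gamma N},\qquad\|\dot e\|_p\le\Big(1+\frac{a_+}{a_-}\Big)\|w\|_p.
$$
Also $\|e-\rho_N*e\|_p\le\|\rho\|_1\|\dot e\|_p/N$. Therefore
$$
\|w\|_p\le a_+\|d\|_p+\Big[\frac{b_+}{a_-\gamma N}+\gamma a_+\|\rho\|_1\Big(1+\frac{a_+}{a_-}\Big)\Big]\|w\|_p.
$$
Choose $\gamma$ small and then $N_0$ large, so that the bracket is at most $1/2$. ∎

### 4.4. Weighted sums of local Gaussian variables

Let $n_H=1$ if $H<1/2$, and $n_H=2$ otherwise. Consider signed measures $\mu$ on $[0,1]$ that annihilate the polynomials of degree less than $n_H$. For $t_i=i/N$, $1\le i\le N$, and $0\le j\le3$, define
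$$
\xi_i[\mu]=N^H\!\int X(t_i-r/N)\,\mu(dr),\qquad\zeta_{i,j}=N^{1/2}\!\int\rho^{(j)}(N(t_i-t))\,dB(t).
$$

**Lemma 4.** Let $\Xi_i$ be a vector of finitely many such variables, with the same choices of $\mu$ and $j$ for every $i$. Let $\Pi$ be a real polynomial with $\mathbb E\Pi(\Xi_i)=0$. For $f\in C_c^\infty(\mathbb R^2)$ and $\chi\in C^1[0,1]$,
$$
\mathbb E\Big[\mathbf 1_{\mathcal W_R}\Big|\frac1N\sum_{i=1}^N\chi(t_i)f(X(t_i),\omega(t_i))\,\Pi(\Xi_i)\Big|\Big]\le C\|\chi\|_{C^1}N^{-q}.
$$
Here $q=1/4$ in general, and $q=1/2$ if $\Pi$ is even. The constant is uniform under bounds on the total variations of the measures, the degree and coefficients of $\Pi$, and the support and derivatives of $f$.

*Proof.* We first show that
$$
\sup_t|\operatorname{Cov}(\Xi_i,X(t))|\le CN^{-1/4},\qquad\sum_l|\operatorname{Cov}(\Xi_i,\Xi_l)|\le C. \tag{8}
$$
The noise components are independent of $X$ and independent across $i$, so only the $\xi_i$ matter. Since $|\mathcal F\mu(\nu)|\le C\min\{1,|\nu|\}^{n_H}$, the first bound follows from (6) with $r=1/N$, $n=n_H$ and $b=H/2+1/8\le H$.

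For the second, Brownian scaling gives $\xi_i[\mu]=\int\mathfrak h(i-r)\,dW_N(r)$, where $W_N$ is a Brownian motion and
$$
\mathfrak h=\mu*\frac{s\,r^{H-1/2}e^{-\ell r/N}\mathbf 1_{r>0}}{\Gamma(H+1/2)}.
$$
The derivative of order $n_H$ of the second factor is bounded by $Cr^{H-1/2-n_H}$, uniformly in $N$. Hence
$$
\|\mathfrak h\|_{L^2(n,n+1)}\le C(1+n)^{H-1/2-n_H},\qquad n\ge0,
$$
by Taylor's formula for $n\ge2$ and Minkowski's inequality for $n=0,1$. These bounds are summable because $n_H>H+1/2$. Applying Cauchy–Schwarz on unit intervals proves (8).

Put $\Sigma_n(\nu)=\sum_{i\le n}e^{\mathrm i\nu X(t_i)}\Pi(\Xi_i)$. For a centered jointly Gaussian pair $(Z,\Xi)$ and a polynomial $Q$,
$$
\mathbb E[e^{\mathrm iZ}Q(\Xi)]=e^{-\mathbb EZ^2/2}\,\mathbb EQ\big(\Xi+\mathrm i\operatorname{Cov}(\Xi,Z)\big).
$$
Apply this with $Z=\nu(X(t_i)-X(t_l))$. The $(i,l)$ term of $\mathbb E|\Sigma_n|^2$ is then bounded in modulus by
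$$
|\mathbb E[\Pi(\Xi_i+\mathrm ib)\Pi(\Xi_l+\mathrm ib')]|,\qquad|b|+|b'|\le C|\nu|N^{-1/4}.
$$
By Wick's formula, this expectation differs from the product of the two expectations by at most $C(1+|\nu|)^C|\operatorname{Cov}(\Xi_i,\Xi_l)|$. The polynomial $b\mapsto\mathbb E\Pi(\Xi_i+\mathrm ib)$ vanishes at zero and is even when $\Pi$ is even. Each factor of the product is therefore at most $C(1+|\nu|)^CN^{-q}$. Summing and using (8), we get
$$
\mathbb E|\Sigma_n(\nu)|^2\le C(1+|\nu|)^CN^{2-2q},\qquad n\le N.
$$

On $\mathcal W_R$ the speed $\omega$ is $C$-Lipschitz, so summation by parts gives
$$
\Big|\sum_i\chi(t_i)e^{\mathrm i\nu'\omega(t_i)+\mathrm i\nu X(t_i)}\Pi(\Xi_i)\Big|\le C\|\chi\|_{C^1}(1+|\nu'|)\Big(|\Sigma_N|+\frac1N\sum_{n<N}|\Sigma_n|\Big).
$$
Take expectations and integrate against the rapidly decreasing function $|\mathcal Ff(\nu,\nu')|$. ∎

## 5. A Lower Bound Valid for All Loads

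Set $\beta=H$ for the class L1 and $\beta=\min\{H,1\}$ for the class L2. Define
$$
r_\sigma=N^{\beta-H-1/2}. \tag{9}
$$
Up to constant factors, these are the rates of the table in the Introduction.

We use the following consequence of Girsanov's theorem and Pinsker's inequality [15, 16]. Suppose that a progressively measurable drift $w$, with $\int|w|^2dt\le\varepsilon^2$ almost surely, is added to a Brownian motion over a finite interval. Then the shifted process is Brownian under an equivalent probability $\widetilde{\mathbb P}$, and $|\mathbb P(E)-\widetilde{\mathbb P}(E)|\le\varepsilon/2$ for every event $E$.

**Proposition 1.** Suppose A1–A4 hold, and fix one of the two classes. For all $m,\varepsilon>0$ there are $\delta_0,\sigma_0>0$ such that
$$
\mathbb P_{\tilde c}(\mathcal N_{m/2},\ y\in\mathcal S)\ge\mathbb P_{c^0}(\mathcal N_m,\ y\in\mathcal S)-\varepsilon
$$
whenever $\sigma\le\sigma_0$ and $|\tilde c-c^0|\le\delta_0r_\sigma$. This holds for every load in the class and every Borel set $\mathcal S$ of records.

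*Proof.* Write $c=c^0$ and $\delta=|\tilde c-c|$. Let $x,u,y$ be the signals of the turbine with parameter $c$. All constants in this proof are uniform over the class of loads. Choose $R$ with $\mathbb P(\mathcal W_R)\ge1-\varepsilon/4$.

We may assume that $I=\mathcal U_c^m$ is nonempty. Put $\tilde I=\mathcal U_c^{3m/4}$. For small $\delta$ we have $\tilde I\subset\mathcal U_{\tilde c}^{m/2}$, and $a_-\le G_{\tilde c}'\le a_+$ on $\tilde I$ with fixed $a_\pm>0$.

*(An exact but rough correction of the wind.)* Multiplying $G_{\tilde c}^{-1}\circ G_c-\mathrm{id}$ by a fixed cutoff gives a function $\phi$ on $\mathbb R$ with
$$
\|\phi\|_{C^2}\le C\delta,\qquad G_{\tilde c}(u+\phi(u))=G_c(u)\quad\text{for }u\in I. \tag{10}
$$
Extend $x$ continuously by constants outside $[0,1]$, and set $u=\ln v+\ln x$ on $\mathbb R$. Let $\chi_0$ be smooth, supported in $(-1,2)$ and equal to one on $[0,1]$. Define the adapted process $\Phi(t)=\chi_0(t)\phi(u(t))$.

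Write $\mathbb E_R[\cdot]=\mathbb E[\mathbf 1_{\mathcal W_R}\cdot]$. We claim that
$$
\mathbb E_R\|\Delta_r^2\ln x\|_2^2\le Cr^{2\beta},\qquad0<r\le1. \tag{11}
$$
If $\beta\le1$, this follows from Lemma 1(i). Otherwise the load is of class L1 and $1<H<3/2$. The derivative $q$ of $\ln x$ then equals $\omega(k-Y)$ on $[0,1]$ and zero elsewhere. On $\mathcal W_R$ it is bounded, and $|\Delta_rq|\le C(r+|\Delta_rX|)$ on $[0,1-r]$. Including the two boundary intervals, we obtain $\mathbb E_R\|\Delta_rq\|_2^2\le C(r+r^{2\alpha})\le Cr$. Since $\|\Delta_r^2\ln x\|_2\le r\|\Delta_rq\|_2$ and $2H<3$, (11) follows.

Taylor's formula for $(t,u)\mapsto\chi_0(t)\phi(u)$ gives
$$
|\Delta_r^2\Phi|\le C\delta\big(|\Delta_r^2u|+|\Delta_ru|^2+r^2\big)\mathbf 1_{[-3,2]}.
$$
By Lemma 2, (5) and (11), $\mathbb E_R\|\Delta_r^2\Phi\|_2^2\le C\delta^2r^{2\beta}$. Plancherel's identity with $r=2^{-j}$ yields
$$
\mathbb E_R\int_{2^j\le|\nu|\le2^{j+1}}|\mathcal F\Phi|^2\,d\nu\le C\delta^22^{-2\beta j},\qquad j\ge0.
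$$
Also $\|\Phi\|_2\le C\delta$. Put $d=\Phi-\rho_N*\Phi$ and $\|f\|_*=\|(\mathfrak p+\ell)^{H+1/2}f\|_2$. We sum over $j$ using (4), $0<\beta<2$ and $0<2H+1-2\beta<6$, and obtain
$$
\mathbb E_R\|d\|_2^2\le C\delta^2N^{-2\beta},\qquad\mathbb E_R\|\rho_N*\Phi\|_*^2\le C\delta^2N^{2H+1-2\beta}. \tag{12}
$$

*(A smooth correction.)* Let $\tau$ be the infimum of the times $t\ge0$ at which $u\notin I$ or $|X|>R$, truncated at one. On $[0,\tau]$ consider a second turbine, with the wind $ve^h$ and with its controller fed by the original record $y$:
$$
\begin{aligned}
\dot{\tilde x}&=k(t,1/\tilde x;y)-G_{\tilde c}(\tilde u),&\tilde x(0)&=x(0),\\
\tilde u&=\ln v+h+\ln\tilde x,&h&=\rho_N*(\Phi+\gamma Ne).
\end{aligned}
$$
Here $e=\tilde x-x$ on $[0,\tau]$ and $e=0$ elsewhere. Picard iteration gives a unique adapted local solution.

As long as $\tilde x\ge x/2$ and $\tilde u\in\tilde I$, (10) and the mean value theorem give
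$$
G_{\tilde c}(\tilde u)-G_c(u)=a(t)\,[h-\Phi+\ln(\tilde x/x)],\qquad a_-\le a\le a_+.
$$
Thus $e$ satisfies (7) with
$$
be=k(t,1/\tilde x;y)-k(t,1/x;y)-a\ln(\tilde x/x).
$$
By A3 and Lemma 1(i), $|b|$ is bounded independently of $\gamma$ and $N$. Choose $\gamma$ by Lemma 3, and take $\sigma_0$ so small that $N\ge N_0$. Since $\|d\|_\infty\le C\delta$, the lemma gives
$$
N|e|+|h|+|\tilde u-u|\le C\delta. \tag{13}
$$
For small $\delta$ the two provisional constraints therefore hold strictly, and the solution extends to all of $[0,\tau]$.

With $\tilde\omega=1/\tilde x$, define
$$
\mathcal J=s^{-2}\|h\|_*^2+\sigma^{-2}\int_0^\tau(\omega-\tilde\omega)^2dt.
$$
Lemma 3 gives $N\|e\|_2\le C\|d\|_2$, and (4) gives $\|\rho_N*e\|_*\le CN^{H+1/2}\|e\|_2$. As $\sigma^{-1}\le N^{H+3/2}$, we deduce from (12) that
$$
\mathbb E_R\mathcal J\le C\,\mathbb E_R\big(\|\rho_N*\Phi\|_*^2+N^{2H+1}\|d\|_2^2\big)\le C\delta^2/r_\sigma^2\le C\delta_0^2.
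$$
Choose $\delta_0$ so small that $\mathbb P(\mathcal W_R,\ \mathcal J\ge\varepsilon^2)\le\varepsilon/4$.

*(Change of measure.)* Define the drifts
$$
w_1=s^{-1}\mathfrak f_{3/2-H}*(\mathfrak p+\ell)^2h,\qquad w_2=\sigma^{-1}(\omega-\tilde\omega)\mathbf 1_{[0,\tau]}.
$$
They are progressively measurable, since all the filters are causal, and they vanish before time $-1$. Moreover,
$$
s\,\mathfrak f_{H+1/2}*w_1=h,\qquad\|w_1\|_2^2+\|w_2\|_2^2=\mathcal J.
$$
Switch them off at time one, or earlier if their accumulated energy reaches $\varepsilon^2$. Add them to $(W,B)$ to obtain $(\tilde W,\tilde B)$, and construct $\tilde X$ from $\tilde W$ as in A1. Under $\widetilde{\mathbb P}$, the pair $(\tilde X,\tilde B)$ has the law prescribed by A1 and A2.

On $\mathcal E=\mathcal N_m\cap\mathcal W_R\cap\{\mathcal J<\varepsilon^2\}$ we have $\tau=1$ and, on $[0,1]$,
$$
\tilde X=X+h,\qquad y(t)=\int_0^t\tilde\omega\,dr+\sigma\tilde B(t).
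$$
By the uniqueness in A3, $(\tilde\omega,y)$ is then the closed-loop solution for the parameter $\tilde c$ and the inputs $(\tilde X,\tilde B)$. Along it, $\tilde u\in\mathcal U_{\tilde c}^{m/2}$. Consequently
$$
\mathbb P_{\tilde c}(\mathcal N_{m/2},\ y\in\mathcal S)\ge\widetilde{\mathbb P}(\mathcal E,\ y\in\mathcal S)\ge\mathbb P(\mathcal E,\ y\in\mathcal S)-\frac\varepsilon2\ge\mathbb P_c(\mathcal N_m,\ y\in\mathcal S)-\varepsilon.\qquad∎
$$

**Corollary 1.** Suppose A1–A4 hold. Let $\psi$ be a scalar $C^1$ function with $\nabla\psi(c^0)\ne0$, such as $\theta_1$, $\theta_2$, $K_\star$ or $z_\star$. Then the rate (9) has property P2, even if the law of the wind is completely known.

*Proof.* Apply Proposition 1 with $m=m_0$ and $\varepsilon=p_0/2$. Move $c^0$ by $\delta_0r_\sigma$ along the gradient to obtain $\tilde c$. For small $\sigma$ we have $\tilde c\in\mathcal C$ and $|\psi(\tilde c)-\psi(c^0)|>2\varepsilon_0r_\sigma$, with a fixed $\varepsilon_0>0$. For $\mathcal S=\{|\hat\psi-\psi(c^0)|\le\varepsilon_0r_\sigma\}$, Lemma 1(ii) gives
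$$
\mathbb P_{c^0}(\mathcal N_{m_0},\ y\notin\mathcal S)+\mathbb P_{\tilde c}(\mathcal N_{m_0/2},\ y\in\mathcal S)\ge p_0/2.
$$
Both terms are at most $\mathcal R_\sigma(m_0/2,\varepsilon_0r_\sigma)$. ∎

**Discussion**

**D5** The bound persists if the estimator and the controller also receive an anemometer record $\int_0^tv\,dr+\sigma_vB_v(t)$, with independent Brownian noise and $\sigma_v\ge r_\sigma$. It suffices to add the third drift $\sigma_v^{-1}v(1-e^h)\mathbf 1_{[0,\tau]}$, whose energy is at most $C\delta_0^2$ by (13).

## 6. Regression Equations for Parameter Identification

We use two experiments.

**E1** The gain is a constant $k=k_0\in[0,\bar k]$. Here $r_\sigma=N^{-1/2}$.

**E2** The wind has $H>1$ and $k=k_0+k_1\cos Nt$, with fixed $0<k_1\le k_0$ and $k_0+k_1\le\bar k$. Here $r_\sigma=N^{1/2-H}$.

From the record we compute
$$
y_{i,j}=\int\rho_N^{(j)}(t_i-t)\,dy(t),\qquad\hat\omega_i=y_{i,0},\qquad\hat Y_i=(\rho_N*k)(t_i)+\frac{y_{i,1}}{\hat\omega_i^2}.
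$$
Let $\chi_n(t)=t^{n+1}(1-t)^2$ for $n\ge1$, so that $\|\chi_n\|_{C^2}\le Cn^2$.

In E1, put $Z_i=(N^{H-2}y_{i,3})^2-\bar\sigma^2\|\rho'''\|_2^2$ and
$$
V_n=\frac1N\sum_i\chi_n(t_i)Z_i,\qquad\Psi(Y,\omega;\eta)=\lambda\omega^4D_\theta(Y)^2,\qquad\eta=(\theta,\lambda).
$$
The true value of the nuisance parameter $\lambda$ is
$$
\lambda_N=\mathbb E\,\xi_i[\rho''dr]^2=\frac{s^2}{2\pi}\int\nu^4|\mathcal F\rho(\nu)|^2\big(\ell^2/N^2+\nu^2\big)^{-H-1/2}d\nu.
$$
It converges to $s^2$ times a known finite positive constant.

In E2, put
$$
V_n=\frac2{k_1}\int_0^1(\chi_n\cos Nt)''\,dy,\qquad\Psi(Y,\omega;\eta)=\omega^3[D_\theta(Y)-4(Y-k_0)],\qquad\eta=\theta.
$$

In both cases define
$$
\mathcal G_n(\eta)=\frac1N\sum_i\chi_n(t_i)\Psi(\hat Y_i,\hat\omega_i;\eta),\qquad\|V\|=\sum_{n\ge1}2^{-n}|V_n|.
$$
Both $V$ and the mapping $\mathcal G$ are computed from the record. Let $\mathcal A_0=\mathcal N_m\cap\mathcal W_R$, intersected in E2 with $\{\max_{[0,1]}|\dot X|\le R\}$.

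**Proposition 2.** Suppose A1–A4 hold, and consider E1 or E2. For small $\sigma$ and every $c\in\mathcal C$, there is an event $\mathcal A\subset\mathcal A_0$ with $\mathbb P(\mathcal A_0\setminus\mathcal A)\le C/N$ on which
$$
\max_i\big(|\hat Y_i-Y(t_i)|+|\hat\omega_i-\omega(t_i)|\big)\le CN^{-1/8}. \tag{14}
$$
Moreover, the true parameter satisfies
$$
\mathbb E\big[\mathbf 1_{\mathcal A}\|V-\mathcal G(\eta)\|\big]\le Cr_\sigma. \tag{15}
$$

*Proof.* We write $O(\varepsilon)$ for a random variable whose $p$th absolute moment on $\mathcal A_0$, or on $\mathcal A$ where indicated, is at most $C_p\varepsilon^p$ for every finite $p$.

By Lemma 1(i), $\hat\omega_i=\omega(t_i)+O(N^{-1})$. For $j=1,3$, integration by parts gives
$$
N^{1-j}y_{i,j}=\int\rho^{(j-1)}(r)\,\dot\omega(t_i-r/N)\,dr+\bar\sigma N^{-H}\zeta_{i,j}. \tag{16}
$$
Over a lag of at most $1/N$, the increments of $Y$ are $O(N^{-\alpha})$. Hence
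$$
y_{i,1}=\omega(t_i)^2\,[Y(t_i)-(\rho_N*k)(t_i)]+O(N^{-1/4}). \tag{17}
$$
Let $\mathcal A$ be the part of $\mathcal A_0$ on which $\hat\omega_i-\omega(t_i)$ and the remainder in (17) have modulus at most $N^{-1/8}$ for all $i$. Markov's inequality with $p=16$ gives $\mathbb P(\mathcal A_0\setminus\mathcal A)\le C/N$. Since $\omega$ is bounded below, (14) holds on $\mathcal A$.

For (15) it suffices to prove that $\mathbb E[\mathbf 1_{\mathcal A}|V_n-\mathcal G_n(\eta)|]\le Cn^2r_\sigma$.

*(First experiment.)* Here $\dot\omega=F(X,\omega)$, where
$$
F(X,\omega)=\omega^2[G_c(\ln\bar v+X-\ln\omega)-k_0].
$$
On $\mathcal W_R$ its arguments stay in a fixed compact rectangle, on which all its derivatives are bounded uniformly in $c$. When applying Lemma 4 we cut the weights off outside this rectangle.

Let $F_1,F_2$ be the values of $\partial_XF,\partial_X^2F$ at time $t_i$, and put $X_{i,r}=X(t_i-r/N)-X(t_i)$ for $0\le r\le1$. By Lemma 2,
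$$
X_{i,r}=O(N^{-\alpha}),\qquad\omega(t_i-r/N)-\omega(t_i)=-\dot\omega(t_i)r/N+O(N^{-1-\alpha}).
$$
Taylor's formula gives
$$
\dot\omega(t_i-r/N)=A_i(r)+F_1X_{i,r}+\tfrac12F_2X_{i,r}^2+O(N^{-3\alpha}+N^{-1-\alpha}), \tag{18}
$$
with $A_i$ affine in $r$. By (5), the remainder is $O(N^{-H-1/2})$. For $H\ge1/2$ so is the quadratic term, since then $2\alpha=H+1/2$.

Let $\boldsymbol\delta_r$ be the unit mass at $r$. The measures $\mu_1=\rho\,dr-\boldsymbol\delta_0$ and $\mu_2=\rho''dr$ annihilate affine functions. Integrating (18) against them and using (16), we get
$$
y_{i,1}-\dot\omega(t_i)=N^{-H}\big(F_1\xi_i[\mu_1]+\bar\sigma\zeta_{i,1}\big)+O(N^{-1/2}), \tag{19}
$$
$$
N^{H-2}y_{i,3}=F_1\xi+\bar\sigma\zeta+N^{-H}F_2Q_i+O(N^{-1/2}). \tag{20}
$$
Here $\xi=\xi_i[\mu_2]$ and $\zeta=\zeta_{i,3}$. The variable $Q_i$ equals $\frac12\int\rho''(r)\,\xi_i[\boldsymbol\delta_r-\boldsymbol\delta_0]^2dr$ if $H<1/2$, and zero otherwise.

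Squaring (20) and using $2H\ge1/2$ gives
$$
\begin{aligned}
Z_i-\lambda_NF_1^2={}&F_1^2(\xi^2-\mathbb E\xi^2)+2\bar\sigma F_1\xi\zeta+\bar\sigma^2(\zeta^2-\mathbb E\zeta^2)\\
&+2N^{-H}F_2Q_i(F_1\xi+\bar\sigma\zeta)+O(N^{-1/2}).
\end{aligned} \tag{21}
$$

Next consider the function $(a,\omega)\mapsto\Psi(k_0+a/\omega^2,\omega;\eta)$. On $\mathcal A_0$ it has bounded second derivatives in a ball of fixed radius around $(\dot\omega(t_i),\omega(t_i))$. Since $D_\theta(G_c(u))=G_c'(u)$ on the normal range, its value at that point is $\lambda_NF_1^2$, and its derivative in $a$ is $2\lambda_NF_2$. By (19), on $\mathcal A$,
$$
\Psi(\hat Y_i,\hat\omega_i;\eta)-\lambda_NF_1^2=2\lambda_NN^{-H}F_2\big(F_1\xi_i[\mu_1]+\bar\sigma\zeta_{i,1}\big)+O(N^{-1/2}). \tag{22}
$$

Subtract (22) from (21), multiply by $\chi_n(t_i)/N$ and sum over $i$. The first three terms of (21) involve centered even polynomials, so by Lemma 4 they contribute at most $Cn^2N^{-1/2}$ in mean. The terms carrying $N^{-H}$ involve odd polynomials, or integrals over $r$ of such polynomials. They contribute at most $Cn^2N^{-H-1/4}\le Cn^2N^{-1/2}$. This proves (15) for E1.

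*(Second experiment.)* On $\mathcal A_0$ the signals $\omega$, $Y$ and $G_c'(u)$ are $C$-Lipschitz, so the remainder in (17) is $O(N^{-1})$. Thus, on $\mathcal A$,
$$
\mathcal G_n(\eta)=\int_0^1\chi_n\Psi(Y,\omega;\eta)\,dt+O(n^2/N). \tag{23}
$$
The noise in $V_n$ has standard deviation at most $Cn^2\sigma N^2\le Cn^2r_\sigma$. The rest of $V_n$ equals $(2/k_1)\int\chi_n\ddot\omega\cos Nt\,dt$, where, by (3),
$$
\ddot\omega=\omega^3\big[2(Y-k)^2-G_c'(u)(Y-k)\big]+k_1N\omega^2\sin Nt+\omega^2G_c'(u)\dot X. \tag{24}
$$
We use the fact that a Lipschitz function times a zero-mean trigonometric polynomial in $Nt$ has an integral of order $1/N$.

Multiply the first term of (24) by $\cos Nt$ and expand $k$. The nonoscillating coefficient is
$$
\frac{k_1}2\omega^3[G_c'(u)-4(Y-k_0)]=\frac{k_1}2\Psi(Y,\omega;\eta).
$$
This term therefore contributes the integral in (23), up to $O(n^2/N)$.

For the second term, integration by parts gives
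$$
k_1N\!\int\chi_n\omega^2\sin Nt\cos Nt\,dt=\frac{k_1}4\int\big[\chi_n'\omega^2+2\chi_n\omega^3(Y-k)\big]\cos2Nt\,dt.
$$
This is $O(n^2/N)$, because $\cos2Nt$ and $\cos Nt\cos2Nt$ have zero mean.

For the third term, put $T(t)=\int_0^t\dot X(r)\cos Nr\,dr$. Splitting the spectral integral at $\nu=N/2$ and using $1<H<3/2$, we find
$$
\mathbb ET(t)^2\le C\int_0^\infty(1+\nu)^{1-2H}\min\{1,|\nu-N|^{-2}\}\,d\nu\le C(N^{-2}+N^{1-2H})\le Cr_\sigma^2.
$$
After one more integration by parts, this term contributes at most $Cn^2\int_0^1|T|\,dt$. Since $1/N\le r_\sigma$, (15) follows. ∎

## 7. Injectivity of the Slope Function

Experiment E1 measures $D_\theta$ only up to an unknown factor, and only on the values of $Y$ that were visited. The next lemma shows that this is enough.

**Lemma 5.** Let $I$ be a nonempty open subinterval of $\mathcal Y_\theta$.

(i) If $D_{\theta'}=\gamma D_\theta$ on $I$ with $\gamma>0$, then $\theta'=\theta$ and $\gamma=1$.

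(ii) If $q^\top\nabla_\theta D_\theta+\gamma D_\theta=0$ on $I$, then $q=0$ and $\gamma=0$.

*Proof.* Let $U_\theta=g_\theta^{-1}$, so that $\partial_YU_\theta=1/D_\theta$.

(i) Since $D_{\theta'}>0$ on $I$, we have $I\subset\mathcal Y_{\theta'}$. Integration gives $U_\theta=\gamma U_{\theta'}+b$ there, for some constant $b$. Thus $g_{\theta'}(u)=g_\theta(\gamma u+b)$ on an interval, and on $\mathbb R$ by analyticity. As $u\to-\infty$ we have $g_\theta(u)\sim-\theta_1\theta_2e^{3u}$, which forces $\gamma=1$. As $u\to+\infty$ we have $\ln g_\theta(u)\sim-e^u$, which forces $b=0$. Now (1) gives $\theta'=\theta$.

(ii) The hypothesis says that $\partial_Y(q^\top\nabla_\theta U_\theta)=\gamma\,\partial_YU_\theta$. Hence $q^\top\nabla_\theta U_\theta=\gamma U_\theta+b$. Differentiate $g_\theta(U_\theta(Y))=Y$ in the direction $q$ and divide by $g_\theta$. With $w=e^u$, this gives
$$
\frac{q_1}{\theta_1}-\frac{q_2}{w-\theta_2}+(\gamma\ln w+b)\Big(3+\frac w{w-\theta_2}-w\Big)=0.
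$$
After multiplication by $w-\theta_2$, the identity extends to all $w>0$ by analyticity. Letting $w\to\infty$ gives, in turn, $\gamma=0$, $b=0$ and $q_1=0$. Then $q_2=0$. ∎

## 8. An Estimator with the Optimal Rate

Let $\Lambda\subset(0,\infty)$ be a compact interval whose interior contains all the limits of $\lambda_N$ allowed by A4. Put $\mathcal K=\theta(\mathcal C)\times\Lambda$ in E1 and $\mathcal K=\theta(\mathcal C)$ in E2. Choose measurably
$$
\hat\eta\in\operatorname*{arg\,min}_{\eta'\in\mathcal K}\|V-\mathcal G(\eta')\|, \tag{25}
$$
and obtain $\hat K_\star$ from (2). The estimator does not use $\bar v$, $\ell$ or the exact value of $s$.

**Proposition 3.** Consider the turbine (3) under A1–A4. The following rates are optimal, in the sense of P1 and P2, for the estimation of $\theta$ and of $K_\star$.

(i) For the class L1 and $1/4\le H<3/2$, the rate is $\sigma^{1/(2H+3)}$. It is attained by (25) in experiment E1, for every $k_0\in[0,\bar k]$.

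(ii) For the class L2 and $1/4\le H\le1$, the rate is the same, and it is attained in the same way.

(iii) For the class L2 and $1<H<3/2$, the rate is $\sigma^{(2H-1)/(2H+3)}$. It is attained by (25) in experiment E2.

*Proof.* Property P2 is Corollary 1. Since (2) is Lipschitz on compact sets, it suffices to prove P1 for $\hat\eta$.

Suppose that it fails for some $m$. Then there are $\sigma_l\to0$, $M_l\to\infty$ and $c_l\in\mathcal C$ for which the events
$$
\mathcal B_l=\mathcal N_m\cap\{|\hat\eta_l-\eta_l|>M_lr_{\sigma_l}\}
$$
have probabilities bounded away from zero. Passing to a subsequence, we may assume that $c_l\to c$, $\eta_l\to\eta$ and $\sum_l(N_l^{-1}+M_l^{-1/2})<\infty$.

Realize all the experiments with the same $(W,B)$. For $R$ large, the probabilities of $\mathcal B_l\cap\mathcal A_{0,l}$ are also bounded away from zero. With positive probability these events therefore occur infinitely often.

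By Proposition 2, Markov's inequality and the Borel–Cantelli lemma, the following holds almost surely for all large $l$. If $\mathcal A_{0,l}$ occurs, then so does $\mathcal A_l$, and $\|V-\mathcal G(\eta_l)\|\le M_l^{1/2}r_{\sigma_l}$. Also, $1/v$ is almost surely not affine on $[0,1]$, because $(X(0),X(1/2),X(1))$ has a density.

Fix a sample point with all these properties, and keep only the indices for which $\mathcal B_l\cap\mathcal A_l$ occurs. For large $l$ we have $\eta_l\in\mathcal K$, so (25) gives
$$
\|\mathcal G(\hat\eta_l)-\mathcal G(\eta_l)\|\le2M_l^{1/2}r_{\sigma_l}\le2M_l^{-1/2}|\hat\eta_l-\eta_l|. \tag{26}
$$
Along a further subsequence, $\hat\eta_l\to\eta'$ and $(\hat\eta_l-\eta_l)/|\hat\eta_l-\eta_l|\to q$, where $|q|=1$.

We have $|\int_0^t(k-k_0)\,dr|\le C/N_l$. Gronwall's inequality for $\dot x=k-Y$ shows that the trajectories converge uniformly to the trajectory $(Y,\omega)$ with parameter $c$ and constant gain $k_0$. This trajectory stays in $\mathcal U_c^m$. By (14), the estimates $(\hat Y_i,\hat\omega_i)$ converge uniformly to it as well.

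The limit $Y$ is not constant. Otherwise $u$ and $\dot x$ would be constant, and $1/v=xe^{-u}$ would be affine. So the range of $Y$ contains an open subinterval of $\mathcal Y_\theta$.

The right side of (26) tends to zero. By continuity of $\Psi$,
$$
\int_0^1\chi_n\,[\Psi(Y,\omega;\eta')-\Psi(Y,\omega;\eta)]\,dt=0\qquad\text{for all }n.
$$
By the Weierstrass approximation theorem the bracket vanishes identically, and Lemma 5(i) gives $\eta'=\eta$.

Now divide (26) by $|\hat\eta_l-\eta_l|$. Since $\Psi$ is $C^1$ near the limit trajectory and the parameter $\eta$, the same argument gives $q^\top\nabla_\eta\Psi(Y,\omega;\eta)\equiv0$. Apply Lemma 5(ii) to the $\theta$-components of $q$, with $\gamma=q_\lambda/(2\lambda)$ in E1 and $\gamma=0$ in E2. It gives $q=0$, a contradiction. ∎

No excitation hypothesis appears in Proposition 3, because the turbulence supplies the excitation almost surely.

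## 9. Concluding Remarks and Future Research

In the model considered here, the non-invasive approach of [1] extends to a loaded turbine in an unmeasured turbulent wind, and we have found the exact order of the accuracy that this costs. The best rate is $\sigma^{3/11}$ for the von Kármán spectrum and $\sigma^{1/4}$ for the Dryden spectrum, with or without bounded probing. For the smoother wind with $H=4/3$, it is $\sigma^{3/17}$ with rate-limited gains and $\sigma^{5/17}$ with harmonic injection.

These statements concern exponents as $\sigma\to0$. Probing may still improve the constants when $H\le1$, and we have not evaluated the estimator numerically. Unlike the estimator of [1], (25) processes a completed record. It also relies on a constant turbulence intensity during that record, and on the validity of the model up to frequencies of order $N$.

Open questions include a recursive implementation, adaptation to an unknown $H$, exponents outside $[1/4,3/2)$, and records that cross the stall point. At that point the gain $a(t)$ in (7) changes sign, and the coupling of Section 5 no longer applies.
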